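\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\Min}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Restricted strong convexity, error bound and quadratic growth:\\ Optimal constants and the exact range of equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the sum of a convex function with $L$-Lipschitz gradient and a closed convex function. Zhang proved that restricted strong convexity and the error bound, both stated through the proximal gradient mapping with step size $1/\gamma$, are equivalent to quadratic growth when $\gamma\geq L$. We show that this equivalence holds for all such problems if and only if $\gamma\geq L/4$, and we compute optimal constants in it. For every $\gamma>0$ we find the best error bound constant implied by quadratic growth with constant $\tau$. It equals $\gamma\tau/(2\gamma+\tau)$ whenever $\gamma\geq L/4$, and it decays like $L^{-1/2}$, instead of the known $L^{-1}$, as $L\to\infty$. The value $\gamma\tau/(2\gamma+\tau)$ is also the best restricted strong convexity constant when $\gamma\geq L/2$. A different exact formula holds for longer steps and small $\tau$, and it becomes quadratic in $\tau$ at $\gamma=L/4$. We also obtain optimal constants in the converse implications. Finally, we show that the constants implied by quadratic growth cannot be improved even for quadratic programs over polytopes in $\RR^3$.
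\end{abstract}

\textbf{Keywords:} restricted strong convexity, error bound, quadratic growth, proximal gradient mapping, optimal constants

\section{Introduction}
Linear convergence of gradient-type methods does not require strong convexity. Three common substitutes are restricted strong convexity (RSC) \cite{ZY}, the global error bound (GEB), whose local form goes back to \cite{LT}, and quadratic growth (QG) \cite{NNG}. For the problem of minimizing $f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is closed and convex, the first two notions are expressed through the proximal gradient mapping and so depend on a step size $1/\gamma$. Building on \cite{DL}, Zhang \cite[Theorem 2]{Z} proved that these extended notions, denoted by eRSC, eGEB and eQG, are equivalent when $\gamma\geq L$. Usually one verifies one of them and then uses another in a convergence proof or a stopping rule. It is therefore natural to ask how much is necessarily lost in each conversion, and for which step sizes the conversion is possible.

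The best answers known to us are as follows. The authors of \cite[Corollary 3.6]{DL} showed, for every $\gamma>0$, that eQG with constant $\tau$ implies eGEB with constant
\begin{equation}\label{DLconst}
\frac{\gamma\tau}{2\gamma+\tau}\cdot\frac{\gamma}{\gamma+L},
\end{equation}
where the second factor is absent if $f=0$. They also showed that eGEB with constant $\kappa$ implies eQG with constant $\kappa$. For constrained problems and $\gamma=L$, the authors of \cite[Theorem 7]{NNG} obtained $\gamma(1-\sqrt{\gamma/(\gamma+\tau)})$ in place of \eqref{DLconst}. In \cite{Z}, eGEB yields an eRSC constant of order $\kappa^2/\gamma$. For $\gamma>L/4$ the forward-backward operator is conically averaged \cite{BDP,GM}. Equivalently, the proximal gradient mapping is cocoercive, from which one can read off the eRSC constant $(1-\frac{L}{4\gamma})\kappa^2/\gamma$. This is again quadratic in $\kappa$, and it vanishes at $\gamma=L/4$.

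In this paper we prove that the three notions are equivalent for all problems of the above form \emph{if and only if $\gamma\geq L/4$}, the endpoint included. We also prove the following implications, and we show that none of their constants can be increased.
\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
Implication & Range & Optimal constant\\
\hline
eQG$(\tau)\Rightarrow$ eGEB & all $\gamma,L,\tau$ & $\kappa_*$ of Definition \ref{const}\\
 & in particular, $L\leq4\gamma$ & $\gamma\tau/(2\gamma+\tau)$\\
eQG$(\tau)\Rightarrow$ eRSC & $L\leq2\gamma$ & $\gamma\tau/(2\gamma+\tau)$\\
 & $2\gamma+3\tau\leq L<4\gamma+\tau$ & $\frac12\big(\gamma+\tau-\sqrt{\gamma^2+(L-2\gamma)\tau}\big)$\\
eGEB$(\kappa)$ or eRSC$(\kappa)\Rightarrow$ eQG & $\kappa\leq\max\{\gamma,L\}$ & $\kappa+\kappa(\kappa-L)_+/\gamma$\\
\hline
\end{tabular}
\end{center}
When the minimizer is unique and the growth is global, we determine the best constant in eQG $\Rightarrow$ eRSC for all parameters, and it is positive exactly when $L<4\gamma+\tau$. For eGEB$(\kappa)\Rightarrow$ eRSC we determine the leading term of the best constant as $\kappa\to0$. It is linear in $\kappa$ for $\gamma>L/4$ and quadratic for $\gamma=L/4$. Remark \ref{open} lists the values that we leave undetermined. The main tool is an upper estimate of $f$ at an arbitrary point in terms of a single gradient. Combined with a minimax argument, it reduces the error bound to a one-parameter family of problems in the plane.

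Many papers have enlarged the list of equivalent conditions or the class of functions; see \cite{BNPS,KNS,Z2,LDZ}. For $C^2$ functions, local versions of such conditions are equivalent with an arbitrarily small loss in the constants \cite{RB}. Exact convergence rates of the proximal gradient method are known under strong convexity \cite{THG2} and, for $\gamma\geq L$, under a Polyak--{\L}ojasiewicz inequality \cite{CK}. Our subject is different, namely the exact constants relating the three conditions to one another.

Section 2 fixes the notation. Section 3 proves the implications. Section 4 proves their optimality and determines the range of equivalence. Section 5 treats constrained problems as a case study. The technical lemmas are stated and proved in the Appendix.

\section{Notation and definitions}
We write $d(x,\cX)$ for the Euclidean distance from $x$ to a closed convex set $\cX$, $[x]^+_\cX$ for the projection of $x$ onto $\cX$, and $a_+=\max\{a,0\}$. The standard basis of $\RR^2$ is $e_1,e_2$. The parameters $L,\gamma>0$ and $\omega\in(0,+\infty]$ are fixed.

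\subsection{The three notions}
We call $(f,g)$ \emph{admissible} if $f:\RR^n\to\RR$ is convex with $L$-Lipschitz gradient, $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and convex, and $\varphi=f+g$ has a nonempty set $\cX$ of minimizers. The dimension $n$ is arbitrary. Let $\varphi^*=\min\varphi$ and $S_\omega=\{y\in\dom g:\varphi(y)\leq\varphi^*+\omega\}$. The proximal gradient mapping $G$ is given by
$$p(y)=\arg\min_x\Big\{\langle\nabla f(y),x-y\rangle+\frac\gamma2\|x-y\|^2+g(x)\Big\},\qquad G(y)=\gamma(y-p(y)).$$

\begin{definition}[\cite{Z}]
Let $\nu,\kappa,\tau>0$. An admissible pair has one of the properties below if the corresponding inequality holds for all $y\in S_\omega$:
\begin{description}
\item[(a)] $eRSC(\nu,\omega)$: \quad $\langle G(y),y-[y]^+_\cX\rangle\geq\nu\, d^2(y,\cX)$;
\item[(b)] $eGEB(\kappa,\omega)$: \quad $\|G(y)\|\geq\kappa\, d(y,\cX)$;
\item[(c)] $eQG(\tau,\omega)$: \quad $\varphi(y)-\varphi^*\geq\frac\tau2\, d^2(y,\cX)$.
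\end{description}
\end{definition}
By the Cauchy--Schwarz inequality, $eRSC(\nu,\omega)$ implies $eGEB(\nu,\omega)$. The constant in the conclusion of an implication is called \emph{optimal} if, for every larger constant, some admissible pair satisfies the hypotheses but not the conclusion.

\subsection{The constants}
\begin{definition}\label{const}
For $0\leq h\leq L$ let $R_h=\sqrt{\gamma^2+(L-2\gamma)h}=\sqrt{(\gamma-h)^2+h(L-h)}$. Given $\tau>0$, for $0\leq h\leq\min\{\tau,L\}$ let
$$\kappa_h=\frac{\gamma(\tau+h)}{R_h+\sqrt{(\gamma+\tau)^2+h(L-h)}},\qquad
\nu_h=\frac{\gamma(\gamma+\tau-R_h)}{2\gamma+\tau-h}.$$
The minima of $\kappa_h$ and $\nu_h$ over this interval are denoted by $\kappa_*$ and $\nu_*$.
\end{definition}
In particular $\kappa_0=\nu_0=\frac{\gamma\tau}{2\gamma+\tau}<\gamma$, and if $\tau\leq L$ then
\begin{equation}\label{nutau}
\nu_\tau=\frac{\gamma+\tau-R_\tau}{2}=\frac{\tau(4\gamma-L+\tau)}{2(\gamma+\tau+R_\tau)}.
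\end{equation}

\subsection{A normalization}\label{norm}
Dividing $f$ and $g$ by $\gamma$ and using step size one preserves $p$ and divides $G,L,\omega$ and all constants by $\gamma$. Next, fix $x^*\in\cX$, subtract from $f$ its tangent affine function at $x^*$, and add this affine function minus $\varphi^*$ to $g$. This also preserves $p$. Since $-\nabla f(x^*)\in\partial g(x^*)$, both new functions are nonnegative. Hence \emph{in all proofs and in the Appendix} we assume
$$\gamma=1,\qquad f\geq0,\qquad g\geq0,\qquad f=g=0\ \text{ on }\cX.$$
For $0\leq h\leq L$ we then set
$$c_h=\big(1-h,\sqrt{h(L-h)}\big)\in\RR^2,\qquad \sigma_h=\tfrac12(\tau-h)_+,$$
so that $\|c_h\|=R_h$. For $h\leq\min\{\tau,L\}$, a direct computation gives
\begin{equation}\label{roots}
(1+\sigma_h)\kappa_h^2+R_h\kappa_h=h+\sigma_h,\qquad 1-\nu_h=\frac{1-h+R_h}{2(1+\sigma_h)}.
\end{equation}

We record some elementary facts, writing $p=p(y)$ and $G=G(y)$. The optimality condition for $p$ reads $s:=G-\nabla f(y)\in\partial g(p)$. Therefore
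\begin{align}
0\leq g(p)&\leq\langle s,p-x\rangle,\quad\forall x\in\cX,\label{gbound}\\
g(p)-\langle\nabla f(y),G\rangle&\leq g(y)-\|G\|^2.\label{model}
\end{align}
By \eqref{model}, the smoothness of $f$ and the convexity of $g$,
\begin{equation}\label{descent}
\varphi(y-\epsilon G)\leq\varphi(y)-\epsilon\big(1-\tfrac{L\epsilon}{2}\big)\|G\|^2,\quad\forall\epsilon\in[0,1].
\end{equation}
Finally, under $eQG(\tau,\omega)$,
\begin{equation}\label{ext}
y\in S_\omega\ \text{ and }\ d(z,\cX)\leq d(y,\cX)\quad\Longrightarrow\quad\varphi(z)\geq\tfrac\tau2d^2(z,\cX),
\end{equation}
because either $z\in S_\omega$ or $\varphi(z)>\varphi(y)\geq\frac\tau2d^2(y,\cX)$.

\section{Equivalence analysis}

\subsection{Error bound and quadratic growth}
The first result places no restriction on the step size.

\begin{theorem}\label{thmEB}
Let $(f,g)$ be admissible and $\gamma>0$.
\begin{description}
\item[(a)] $eQG(\tau,\omega)\Rightarrow eGEB(\kappa_*,\omega)$. Moreover,
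$$\kappa_*=\frac{\gamma\tau}{2\gamma+\tau}\quad\Longleftrightarrow\quad L\leq4\gamma+\frac{4\gamma^3}{\tau(2\gamma+\tau)},$$
and $\kappa_*\sim\gamma\sqrt{\tau/L}$ as $L\to\infty$ with $\gamma,\tau$ fixed.
\item[(b)] $eGEB(\kappa,\omega)\Rightarrow eQG(\kappa,\omega)$. If $L<\kappa\leq\gamma$, then $eGEB(\kappa,\omega)\Rightarrow eQG(\kappa+\kappa(\kappa-L)/\gamma,\omega)$.
\end{description}
\end{theorem}
The first assertion of (b) is due to \cite{DL}. The second uses the forward-backward envelope of \cite{PB}, whose quadratic growth was studied in \cite{TAP}.

\begin{proof}
(a) Let $\kappa=\kappa_*$, so that $0<\kappa<1$. We have
\begin{equation}\label{allh}
(1+\sigma_h)\kappa^2+R_h\kappa\leq h+\sigma_h,\quad\forall h\in[0,L].
\end{equation}
For $h\leq\tau$ this follows from \eqref{roots}. For $h>\tau$ we have $\sigma_h=0$ and $R_h^2\leq\frac h\tau R_\tau^2$, so that $\kappa^2+R_h\kappa\leq\frac h\tau(\kappa^2+R_\tau\kappa)\leq h$.

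Suppose that some $y\in S_\omega$ satisfies $\|y-p\|<\kappa d$, where $p=p(y)$ and $d=d(y,\cX)$. Then $d>0$ and $p\notin\cX$. Move the origin to $[p]^+_\cX$, so that $\|y\|\geq d$. Write $p=te$ with $t>0$ and $\|e\|=1$, and put
$$\xi=\langle y,e\rangle,\quad \hat y=(\xi,\|y-\xi e\|),\quad m=\min\{t,d\},\quad\tilde t=\min\{t,\|y\|\},\quad\vartheta=m/\tilde t\in(0,1].$$
For $0\leq r\leq m$ we have $d(re,\cX)=r\leq d$, hence $\varphi(re)\geq\frac\tau2r^2$ by \eqref{ext}. Also $m\xi\leq\|y\|^2$. By Lemma \ref{plane} there is $h\in[0,L]$ with
\begin{equation}\label{half}
\langle c_h,\hat y\rangle\geq t+m\sigma_h\geq\tilde t(1+\vartheta\sigma_h).
\end{equation}
We have $d\leq\vartheta\|y\|$, since $\vartheta=1$ if $t\leq d$ and $\vartheta=d/\tilde t$ otherwise. We also have $\|y-\tilde te\|\leq\|y-te\|$, since either $\tilde t=t$ or $\xi\leq\tilde t<t$. Consequently
$$\beta:=\frac{\|\hat y-\tilde te_1\|}{\|\hat y\|}\leq\frac{\|y-p\|}{\|y\|}<\vartheta\kappa<1.$$
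Expanding the squares shows that $\|(1-\beta^2)\hat y-\tilde te_1\|=\beta\tilde t$. Taking the inner product with $c_h$ gives $(1-\beta^2)\langle c_h,\hat y\rangle\leq\tilde t(1-h+\beta R_h)$. By \eqref{half} and \eqref{allh},
$$h+\vartheta\sigma_h\leq(1+\vartheta\sigma_h)\beta^2+R_h\beta<\vartheta\big[(1+\sigma_h)\kappa^2+R_h\kappa\big]\leq\vartheta(h+\sigma_h).$$
This is impossible because $\vartheta\leq1$. Thus $eGEB(\kappa_*,\omega)$ holds.

By \eqref{roots}, the inequality $\kappa_0\leq\kappa_h$ is equivalent to $2\kappa_0(R_h-1)\leq h(1+\kappa_0^2)$. The function $h\mapsto R_h$ is concave, with value $1$ and slope $(L-2)/2$ at $0$. So $\kappa_*=\kappa_0$ if and only if $(L-2)\kappa_0\leq1+\kappa_0^2$, that is, $L\leq4+\frac4{\tau(2+\tau)}$. The asymptotic formula follows from $1/\kappa_\tau\sim\sqrt{L/\tau}$ and
$$\frac1{\kappa_h}\leq\frac{2+\tau+2\sqrt{hL}}{\tau+h}\leq1+\frac2\tau+\sqrt{\frac L\tau}.$$

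(b) Fix $y\in S_\omega$ and let $C=\{x:\varphi(x)\leq\varphi(y)\}$, a closed subset of $S_\omega$. For $x\in C\setminus\cX$ write $G=G(x)$ and $x_\epsilon=x-\epsilon G$. Then $\|G\|\geq\kappa d(x,\cX)>0$, and $x_\epsilon\in C$ for small $\epsilon>0$ by \eqref{descent}. Inequality \eqref{descent} also shows that Lemma \ref{slope} applies to $F=\varphi$ with $u=-G/\|G\|$ and $c=\kappa$. This gives the first assertion.

Now let $L<\kappa\leq1$ and consider the envelope
$$E(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|^2+g(z)\Big\}.$$
It is continuous, being the sum of $f-\frac12\|\nabla f\|^2$ and the Moreau envelope of $g$ evaluated at $x-\nabla f(x)$. Since $L<1$, we have $E(x)\geq\varphi(p(x))\geq0$. Choosing $z=p(x)$ in the definition of $E(x_\epsilon)$, we obtain
\begin{align*}
E(x_\epsilon)&\leq f(x_\epsilon)-(1-\epsilon)\langle\nabla f(x_\epsilon),G\rangle+\tfrac12(1-\epsilon)^2\|G\|^2+g(p(x))\\
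&\leq E(x)-\epsilon(1-L)\|G\|^2+O(\epsilon^2).
\end{align*}
Lemma \ref{slope} with $F=E$ and $c=(1-L)\kappa$ gives $E(y)\geq\frac12(1-L)\kappa\,d^2(y,\cX)$. By \eqref{model},
$$\varphi(y)\geq E(y)+\tfrac12\|G(y)\|^2\geq\tfrac12\big[\kappa+\kappa(\kappa-L)\big]d^2(y,\cX).$$
This proves (b).
\end{proof}

\subsection{Restricted strong convexity}
In the preceding proof we were free to place the origin at the projection of $p(y)$. The secant inequality is tied to the projection of $y$, so two different points of $\cX$ now have to be handled together.

\begin{theorem}\label{thmRSC}
Let $(f,g)$ be admissible and satisfy $eQG(\tau,\omega)$.
\begin{description}
\item[(a)] If $L\leq2\gamma$, then $eRSC(\nu_0,\omega)$ holds, where $\nu_0=\gamma\tau/(2\gamma+\tau)$.
\item[(b)] If $2\gamma+3\tau\leq L<4\gamma+\tau$, then $\nu_\tau>0$ and $eRSC(\nu_\tau,\omega)$ holds.
\item[(c)] If $\cX$ is a single point, $\omega=+\infty$ and $L<4\gamma+\tau$, then $\nu_*>0$ and $eRSC(\nu_*,\omega)$ holds.
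\end{description}
\end{theorem}

\begin{proof}
Fix $y\in S_\omega\setminus\cX$, let $p=p(y)$, and move the origin to $[y]^+_\cX$. With $\nu$ denoting the constant in question, we must show that
\begin{equation}\label{goal}
\langle y,p\rangle\leq(1-\nu)\|y\|^2.
\end{equation}
We first derive an inequality common to (a) and (b). Take $\theta\in(0,1]$, $\lambda\in(0,1)$ and $\zeta$ with $\max\{\lambda,1-\theta\}\leq\zeta\leq1$. Set
$$z=\theta p,\quad v=[z]^+_\cX,\quad Z=z-v,\quad W=Z+\zeta v,\quad K=\frac L{2\lambda(2-\lambda)}.$$
The points $\frac{1-\zeta}{1-\lambda}v$ and $\frac{1-\zeta}{\theta}v$ lie on the segment $[0,v]\subseteq\cX$. We use the first in Lemma \ref{upper} and the second in \eqref{gbound}. This gives
$$f(z)\leq\langle\nabla f(y),W\rangle+K\|W-\lambda y\|^2,\qquad g(z)\leq\theta g(p)\leq\langle s,W\rangle.$$
Now $\nabla f(y)+s=y-(Z+v)/\theta$. Hence, \emph{provided that $\varphi(z)\geq\frac\tau2\|Z\|^2$},
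\begin{equation}\label{master}
\frac\tau2\|Z\|^2+\frac1\theta\langle Z+v,W\rangle\leq\langle y,W\rangle+K\|W-\lambda y\|^2.
\end{equation}
Since $0$ is the projection of $y$ onto $\cX$, we also have
\begin{equation}\label{obtuse}
\langle y,v\rangle\leq0,\qquad\theta\langle y,p\rangle=\langle y,W\rangle+(1-\zeta)\langle y,v\rangle\leq\langle y,W\rangle.
\end{equation}

(a) We may enlarge $L$ to $2$. Choose $\theta=1$ and $\lambda=\zeta=\rho:=\frac2{2+\tau}=1-\nu_0$. By \eqref{descent}, $z=p\in S_\omega$, so \eqref{master} holds. Its left side equals $\frac1\rho\|W\|^2-(1-\rho)\langle Z,v\rangle$. Let $U=W-\rho y$. Then $\frac1\rho\|W\|^2-\langle y,W\rangle=\frac1\rho\|U\|^2+\langle y,U\rangle$, and \eqref{master} becomes
$$\langle y,U\rangle\leq(1-\rho)\Big[\langle Z,v\rangle-\frac{\|U\|^2}{\rho(2-\rho)}\Big].$$
Because $U=(Z-\rho y)+\rho v$ and $\langle y,v\rangle\leq0$,
$$\langle Z,v\rangle\leq\langle Z-\rho y,v\rangle\leq\frac{\|U\|^2}{4\rho}.$$
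Thus $\langle y,U\rangle\leq0$, that is, $\langle y,W\rangle\leq\rho\|y\|^2$. Now \eqref{obtuse} gives \eqref{goal}.

(b) Write $k=L-2$, $R=R_\tau=\sqrt{1+k\tau}$ and $\nu=\nu_\tau=(1+\tau-R)/2$. The hypothesis $3\tau\leq k<2+\tau$ implies $\tau<1$, $k<3$ and
$$\max\{1,k-1\}<R<1+\tau\leq1+k/3.$$
So $\nu>0$ and $D:=2R-k\in(0,2)$. From $R\geq\sqrt{1+3\tau^2}\geq(1+3\tau)/2$ we get $\nu\leq1/4$. Moreover $2R\nu=\tau+(R-1)(\tau-R)\leq\tau\leq k/3$. Choose
$$\lambda=\frac D{1+R},\qquad\theta=\frac D{2R(1-\nu)},\qquad\zeta=\frac1{1+\tau\theta}.$$
Then
$$\frac1\lambda-1=\frac{1+k-R}D\geq\frac k3,\qquad\frac1\theta-1=\frac{k-2R\nu}D\geq\frac k3.$$
It follows that $\lambda,\theta\in(0,1)$, that $\zeta\geq(1+k/3)^{-1}\geq\lambda$, and that $\zeta\geq1-\tau\theta\geq1-\theta$. The choice is therefore allowed. From $2-\lambda=L/(1+R)$ we compute
\begin{equation}\label{ident}
2K\lambda=1+R,\qquad K\lambda^2=\frac D2,\qquad K-\frac1\theta=\frac{(1+R)^2-2R(1-\tau+R)}{2D}=\frac\tau2.
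\end{equation}

Suppose that \eqref{goal} fails. We first check the proviso of \eqref{master}. By \eqref{gbound}, $\langle s,p\rangle\geq0$, that is, $\|p\|^2\leq\langle y-\nabla f(y),p\rangle$. The cocoercivity of $\nabla f$ and $\nabla f(0)=0$ give $\|\nabla f(y)-\frac L2y\|\leq\frac L2\|y\|$. Hence
$$\|p\|^2\leq-\tfrac k2\langle y,p\rangle+\big(1+\tfrac k2\big)\|y\|\|p\|.$$
As \eqref{goal} fails, the ratio $t=\|p\|/\|y\|$ satisfies $(t-1)(t-\frac k2)\leq\frac{k\nu}2\leq\frac k8$. If $t>1+\frac k3$, the left side would exceed $\frac k3(1-\frac k6)>\frac k6$. So $t\leq1+\frac k3\leq\frac1\theta$ and $d(z,\cX)\leq\theta\|p\|\leq d(y,\cX)$. By \eqref{ext}, inequality \eqref{master} holds.

By \eqref{ident} we have $2K\theta\zeta=(2+\tau\theta)\zeta=1+\zeta$. The left side of \eqref{master} therefore equals
$$K\|Z\|^2+\frac{1+\zeta}\theta\langle Z,v\rangle+\frac\zeta\theta\|v\|^2=K\|W\|^2+\frac{\zeta(1-\zeta)}{2\theta}\|v\|^2\geq K\|W\|^2.$$
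So \eqref{master} yields $(2K\lambda-1)\langle y,W\rangle\leq K\lambda^2\|y\|^2$. By \eqref{ident}, this says $\langle y,W\rangle\leq\frac D{2R}\|y\|^2=\theta(1-\nu)\|y\|^2$. Then \eqref{obtuse} gives \eqref{goal}, a contradiction.

(c) For $h\leq\min\{\tau,L\}$ we have $R_h^2=1+(L-2)h<(1+\tau)^2$, so $0<\nu_*<1$. To prove \eqref{goal} we may assume $\langle y,p\rangle>0$. In the notation of Lemma \ref{plane}, $\langle y,p\rangle=t\xi$. That lemma, with $m=\min\{t,\|y\|^2/\xi\}$, gives $h\in[0,L]$ with $\langle c_h,\hat y\rangle\geq m(1+\sigma_h)$. The largest eigenvalue of the symmetric part of $e_1c_h^T$ is $(1-h+R_h)/2$. Hence
$$\min\{t\xi,\|y\|^2\}=m\xi\leq\frac{\langle e_1,\hat y\rangle\langle c_h,\hat y\rangle}{1+\sigma_h}\leq\frac{1-h+R_h}{2(1+\sigma_h)}\|y\|^2.$$
If $h\leq\tau$, the last fraction is $1-\nu_h$. If $h>\tau$, it is at most $1-\nu_\tau$, because $R_h-R_\tau\leq h-\tau$. The latter is clear for $L\leq2$. For $L>2$ it follows from $R_h^2-R_\tau^2=(L-2)(h-\tau)$ and $R_h+R_\tau>2\max\{1,L-3\}\geq L-2$. In all cases $\min\{t\xi,\|y\|^2\}\leq(1-\nu_*)\|y\|^2<\|y\|^2$, which proves \eqref{goal}.
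\end{proof}

\section{Optimality analysis}
Replacing $(f,g)$ by $(\epsilon^2f(\cdot/\epsilon),\epsilon^2g(\cdot/\epsilon))$ preserves $L$ and the constants of the three properties on $\dom g$. If $\varphi$ is bounded on $\dom g$, then $S_\omega$ is the whole domain of the rescaled problem for small $\epsilon$. Such an example therefore works for every $\omega$, and we use this without further comment.

\subsection{Optimality of the constants}
\begin{theorem}\label{thmopt}
\begin{description}
\item[(a)] The constants in Theorem \ref{thmEB}(a) and in all three parts of Theorem \ref{thmRSC} are optimal. If $L\geq4\gamma+\tau$, then there is an admissible pair with a unique minimizer that satisfies $eQG(\tau,\omega)$ and violates $eRSC(\nu,\omega)$ for every $\nu>0$.
\item[(b)] Let $0<\kappa\leq\max\{\gamma,L\}$. The constants in the implications
$$eRSC(\kappa,\omega)\Rightarrow eGEB(\kappa,\omega)\Rightarrow eQG\big(\kappa+\kappa(\kappa-L)_+/\gamma,\omega\big),$$
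and in their composition, are optimal.
\end{description}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{example}. For Theorem \ref{thmEB}(a), let $h$ minimize $\kappa_h$. For the three parts of Theorem \ref{thmRSC}, take $h=0$, $h=\tau$, and a minimizer of $\nu_h$, respectively. For the last assertion take $h=\tau$, where $\nu_\tau\leq0$ by \eqref{nutau}. In each case the relevant constant is less than $1$, as the lemma requires.

(b) If $\kappa\leq L$, take $f(x)=\frac\kappa2x^2$ and $g=0$ on $\RR$. If $L<\kappa\leq1$, take $f(x)=\frac L2x^2$ and
$$g(x)=(\kappa-L)\int_0^x\min\Big\{\frac u{1-\kappa},1\Big\}\,du,\qquad\dom g=[0,1],$$
where the integrand is read as $1$ if $\kappa=1$. Then $\cX=\{0\}$. For $y\in[0,1]$ we have $(\kappa-L)y\in\partial g((1-\kappa)y)$, so $G(y)=\kappa y$. Thus the secant inequality and the error bound both hold with equality for the constant $\kappa$, while $2\varphi(1)=L+(\kappa-L)(1+\kappa)=\kappa+\kappa(\kappa-L)$.
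\end{proof}

\subsection{The range of equivalence}
Let $\nu^{QG}(\mu)$ and $\nu^{EB}(\mu)$ denote the optimal eRSC constants implied by $eQG(\mu,\omega)$ and by $eGEB(\mu,\omega)$, respectively.

\begin{theorem}\label{thmrange}
The properties eRSC, eGEB and eQG, each with some positive constant and the same $\omega$, are equivalent for all admissible pairs if and only if $\gamma\geq L/4$. More precisely:
\begin{description}
\item[(a)] If $L>4\gamma$, there is an admissible pair of quadratic functions on $\RR^2$ with strongly convex sum for which $eRSC(\nu,\omega)$ fails for all $\nu>0$ and all $\omega$.
\item[(b)] If $L\leq4\gamma$, the three properties are equivalent, and as $\mu\downarrow0$,
$$\nu^{EB}(\mu)\sim\nu^{QG}(\mu)\sim
\begin{cases}
\mu/2,& L\leq2\gamma,\\
\big(1-\frac L{4\gamma}\big)\mu,& 2\gamma<L<4\gamma,\\
\mu^2/(4\gamma),& L=4\gamma.
\end{cases}$$
\end{description}
\end{theorem}

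\begin{proof}
(a) For $0<h<L$, let $f=f_h$ be given by \eqref{fh} and let $g(x)=\frac M2x_2^2$ with $M>0$. The sum is a positive definite quadratic form, and $G(y)=A_My$ is linear, with $A_M\to A:=I-e_1c_h^T$ as $M\to\infty$. The least eigenvalue of the symmetric part of $A$ is
$$q(h)=\frac{1+h-R_h}2=\frac{h(4-L+h)}{2(1+h+R_h)}.$$
It is negative if $0<h<L-4$. For large $M$ we then have $\langle G(y),y\rangle<0$ at all nonzero points of a line through the origin.

(b) By Theorem \ref{thmEB}, the equivalence only requires that eQG imply eRSC. For this, enlarge $L$ to $4$, replace $\tau$ by $\min\{\tau,2/3\}$, and apply Theorem \ref{thmRSC}(b).

For small $\mu$, Theorems \ref{thmRSC} and \ref{thmopt} with $\tau=\mu$ show that $\nu^{QG}(\mu)$ equals $\nu_0$ if $L\leq2$ and $\nu_\tau$ if $2<L\leq4$. With \eqref{nutau}, this gives its asymptotics. Theorem \ref{thmEB}(b) gives $\nu^{EB}\geq\nu^{QG}$. It remains to bound $\nu^{EB}$ from above.

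Let $2<L\leq4$. The matrix $A$ in (a) has determinant $h$ and Frobenius norm $\sqrt{1+Lh}$, so its least singular value is at least $h/\sqrt{1+Lh}$. Fix $\epsilon>0$ and take $h=(1+\epsilon)\mu$. For small $\mu$ and all large $M$, the example satisfies $eGEB(\mu,\omega)$. Letting $M\to\infty$ gives $\nu^{EB}(\mu)\leq q((1+\epsilon)\mu)$. Since $\epsilon$ is arbitrary, the claim follows.

Let $L\leq2$. Fix $M\geq2$ and set $b=\sqrt{1-M^{-2}}$. Let $\psi(x)=\max\{\frac12\|x\|^2,Mx_2\}$ on the disc $\|x\|\leq2$ in $\RR^2$, and $\psi=+\infty$ outside it. Every $w\in\partial\psi(x)$ has the form $(1-\alpha+\beta)x+\alpha Me_2$ with $\alpha\in[0,1]$ and $\beta\geq0$, where $\alpha>0$ requires $2Mx_2\geq\|x\|^2$. Therefore
$$\|w\|^2\geq(1-\alpha)\|x\|^2+\alpha^2M^2\geq\|x\|^2-\frac{\|x\|^4}{4M^2}\geq b^2\|x\|^2.$$
Take $f=0$ and $g=\delta\psi$, where $\delta b/(1+\delta b)=\mu$. Since $G(y)\in\delta\,\partial\psi(p(y))$, we have $\|G(y)\|\geq\delta b(\|y\|-\|G(y)\|)$, which is the error bound with constant $\mu$. Let $\bar x$ be a unit vector with $M\bar x_2=\frac12$, and let $y=\bar x+\delta Me_2$. Then $p(y)=\bar x$, $\langle G(y),y\rangle=\frac\delta2+\delta^2M^2$, and $1\leq\|y\|\leq2$ for small $\delta$. Hence $\limsup_{\mu\downarrow0}\nu^{EB}(\mu)/\mu\leq\frac1{2b}$. Letting $M\to\infty$ finishes the proof.
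\end{proof}

\begin{remark}\label{open}
Two quantities are not determined exactly. The first is $\nu^{EB}(\mu)$ beyond its leading term. The second is $\nu^{QG}(\tau)$ for $2\gamma<L<\min\{2\gamma+3\tau,4\gamma+\tau\}$, where we have an exact answer only under the additional hypotheses of Theorem \ref{thmRSC}(c). If moreover $L\leq4\gamma$, the second quantity is known up to an absolute factor. Indeed, let $\tau'=\min\{\tau,2\gamma/3\}$. Theorem \ref{thmRSC}(b), with growth constant $\tau'$ and Lipschitz constant $2\gamma+3\tau'\geq L$, gives $\nu^{QG}(\tau)\geq\tau'/10$. Lemma \ref{example} with $h=0$ gives $\nu^{QG}(\tau)\leq\nu_0\leq3\tau'/2$.
\end{remark}

\section{A case study: quadratic programs over polytopes}
When $g$ is the indicator function of a closed convex set $Q$ and $\omega=+\infty$, the three notions are the modified versions mRSC, mGEB and mQG of \cite{Z} for the problem
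$$\Min_{x\in Q}\ f(x).$$
Theorems \ref{thmEB} and \ref{thmRSC} apply to them directly. Since our extremal examples use functions $g$ that are not indicators, one might hope for better constants, or for a wider range of step sizes, in this smaller class. The next result rules this out for the implications that start from quadratic growth.

\begin{theorem}
The constants in Theorems \ref{thmEB}(a) and \ref{thmRSC} remain optimal for the modified versions, even among convex quadratic programs over polytopes in $\RR^3$. If $L>4\gamma+\tau$, one such program satisfies $mQG(\tau)$ and violates $mRSC(\nu)$ for every $\nu>0$. In particular, the modified versions are equivalent for all constrained problems if and only if $\gamma\geq L/4$.
\end{theorem}

\begin{proof}
Choose $h$ as in the proof of Theorem \ref{thmopt}(a). Let $f_h$, $g$ and $y$ be given by Lemma \ref{example} for this $h$ and a growth constant $\tau'>\tau$ close to $\tau$. Let $H$ be the maximum of $g$ on its domain. For $\epsilon>0$ consider the convex quadratic function and the polytope
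$$F(x,u)=f_h(x)+\frac u\epsilon,\qquad Q=\{(x,u)\in\RR^2\times\RR:\ \epsilon g(x)\leq u\leq\epsilon H\}.$$
The gradient of $F$ is $L$-Lipschitz. On $Q$ we have $F\geq f_h(x)+g(x)\geq\frac{\tau'}2\|x\|^2$ and $u^2\leq\epsilon H\cdot\epsilon F$. Thus $\|x\|^2+u^2\leq(2/\tau'+\epsilon^2H)F$. The origin is the unique minimizer, and $mQG(\tau)$ holds for small $\epsilon$.

The projected gradient step $(x_\epsilon,u_\epsilon)$ from the point $(y,\epsilon g(y))\in Q$ minimizes
$$\langle\nabla f_h(y),x\rangle+\tfrac12\|x-y\|^2+\frac u\epsilon+\tfrac12(u-\epsilon g(y))^2$$
over $Q$. The function $\Phi(x)=\langle\nabla f_h(y),x\rangle+\frac12\|x-y\|^2+g(x)$ is $1$-strongly convex with minimizer $p=p(y)$. Comparing with the feasible point $(p,\epsilon g(p))$ gives $\Phi(x_\epsilon)\leq\Phi(p)+\frac12\epsilon^2H^2$, so $\|x_\epsilon-p\|\leq\epsilon H$. As $\epsilon\to0$, the starting point therefore tends to $(y,0)$, and its gradient mapping tends to $(G(y),0)$. The ratio in the error bound, respectively in the secant inequality, tends to $\kappa_h$, respectively $\nu_h$, computed with $\tau'$. Both are continuous in $\tau'$, which proves optimality. If $L>4+\tau$ and $h=\tau$, then $\nu_h$ is negative for $\tau'$ close to $\tau$, which proves the second assertion. The last assertion follows from the second and Theorem \ref{thmrange}(b).
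\end{proof}

\section{Appendix}
The normalization of Section \ref{norm} is in force. The first lemma bounds $f$ by a convex combination of two quadratic upper models, a device in the spirit of smooth convex interpolation \cite{THG1}.

\begin{lemma}\label{upper}
Suppose that $0\in\cX$. Let $x\in\cX$, $y,z\in\RR^n$, $\lambda\in(0,1]$ and $W=z-(1-\lambda)x$. Then
$$f(z)\leq\langle\nabla f(y),W\rangle+\frac L{2\lambda(2-\lambda)}\|W-\lambda y\|^2.$$
\end{lemma}
\begin{proof}
Let $w=\nabla f(y)/L$, $U=W-\lambda y$ and $u=U+\lambda w$. Then $z=\lambda(y-w+u)+(1-\lambda)(x+u)$. Both $f$ and $\nabla f$ vanish on $\cX$. The standard inequality \cite[Theorem 2.1.5]{N}
$$f(0)\geq f(y)-\langle\nabla f(y),y\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(0)\|^2$$
gives $f(y)\leq L\langle w,y\rangle-\frac L2\|w\|^2$. By smoothness,
$$f(y-w+u)\leq f(y)-\tfrac L2\|w\|^2+\tfrac L2\|u\|^2,\qquad f(x+u)\leq\tfrac L2\|u\|^2.$$
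By convexity, $f(z)\leq L\langle w,\lambda y\rangle-\lambda L\|w\|^2+\frac L2\|U+\lambda w\|^2$. Substituting $\lambda y=W-U$, we get
$$f(z)-\langle\nabla f(y),W\rangle\leq\tfrac L2\big[\|U\|^2-2(1-\lambda)\langle w,U\rangle-\lambda(2-\lambda)\|w\|^2\big].$$
The maximum of the bracket over $w$ is $\big(1+\frac{(1-\lambda)^2}{\lambda(2-\lambda)}\big)\|U\|^2=\frac{\|U\|^2}{\lambda(2-\lambda)}$.
\end{proof}

\begin{lemma}[Reduction to the plane]\label{plane}
Suppose that $0\in\cX$ and $p(y)=te$ with $t>0$ and $\|e\|=1$. Let $\xi=\langle y,e\rangle$, $\eta=\|y-\xi e\|$ and $\hat y=(\xi,\eta)$. Let $m\in(0,t]$ satisfy $m\xi\leq\|y\|^2$, and assume that $\varphi(re)\geq\frac\tau2r^2$ for $0\leq r\leq m$. Then there is $h\in[0,L]$ such that
$$\langle c_h,\hat y\rangle\geq t+m\sigma_h.$$
\end{lemma}
\begin{proof}
Fix $r\in(0,m]$, and let $a=\frac r2-\xi$ and $N=\sqrt{a^2+\eta^2}$. Then $N^2-\frac{r^2}4=\|y\|^2-r\xi\geq0$, so $\lambda:=r/(N+\frac r2)\in(0,1]$. We have $2-\lambda=2N\lambda/r$ and
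$$\|re-\lambda y\|^2=\lambda^2\big[(N+a)^2+\eta^2\big]=2\lambda^2N(N+a).$$
Lemma \ref{upper} with $x=0$ and $z=re$ gives
$$\frac{f(re)}r-\langle\nabla f(y),e\rangle\leq\frac L2(N+a)=\max_{0\leq h\leq L}\big\{ha+\sqrt{h(L-h)}\,\eta\big\}.$$
The last equality is seen by writing $h=\frac L2(1+\cos\alpha)$ with $\alpha\in[0,\pi]$. By convexity and \eqref{gbound}, $g(re)/r\leq g(te)/t\leq\langle s,e\rangle$. We add the two estimates and use $\langle\nabla f(y)+s,e\rangle=\xi-t$ and $\varphi(re)/r\geq\tau r/2$. The result is
$$\max_{0\leq h\leq L}\Big\{\langle c_h,\hat y\rangle-t-\frac r2(\tau-h)\Big\}\geq0.$$
By continuity this holds for $r=0$ as well. The expression in braces is continuous on $[0,L]\times[0,m]$, concave in $h$ and affine in $r$. By the minimax theorem \cite{S}, a single $h$ makes it nonnegative for all $r\in[0,m]$. The values $r=0$ and $r=m$ give the claim.
\end{proof}

The next lemma is a version of the known principle that a lower bound on the slope implies growth; compare \cite{DMN} and \cite[Theorem 3.3]{DL}. We include a proof because we apply it to a possibly nonconvex function on a subset.

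\begin{lemma}\label{slope}
Let $C\subseteq\RR^n$ be closed, let $F:C\to[0,\infty)$ be lower semicontinuous, and let $c>0$. Suppose that for each $x\in C\setminus\cX$ there is a unit vector $u$ such that $x+\epsilon u\in C$ for small $\epsilon>0$ and
$$F(x+\epsilon u)\leq F(x)-\epsilon c\,d(x,\cX)+o(\epsilon).$$
Then $F\geq\frac c2d^2(\cdot,\cX)$ on $C$.
\end{lemma}
\begin{proof}
Otherwise there are $y\in C$ and $c'\in(0,c)$ with $F(y)<\frac{c'}2r^2$, where $r=d(y,\cX)$. The function $J=F-\frac{c'}2\min\{d(\cdot,\cX),r\}^2$ is lower semicontinuous and bounded below, and $J(y)<0$. For $\delta>0$, let $x$ minimize $J+\delta\|\cdot-y\|$ on $C$. Then $-\frac{c'}2d^2(x,\cX)\leq J(x)\leq J(y)$, so $d(x,\cX)\geq r_0:=\sqrt{-2J(y)/c'}>0$. Comparing $x$ with $x+\epsilon u$ and letting $\epsilon\downarrow0$ gives $0\leq-(c-c')d(x,\cX)+\delta$. This is false for $\delta<(c-c')r_0$.
\end{proof}

The last lemma shows that the reduction in Lemma \ref{plane} loses nothing. For $0\leq h\leq L$ define
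\begin{equation}\label{fh}
f_h(x)=\tfrac12\big(\sqrt h\,x_1-\sqrt{L-h}\,x_2\big)^2,\quad x\in\RR^2.
\end{equation}
Its gradient is $L$-Lipschitz, and the first coordinate of $y-\nabla f_h(y)$ is $\langle c_h,y\rangle$.

\begin{lemma}\label{example}
Let $0\leq h\leq\min\{\tau,L\}$, and suppose that $\kappa_h<1$ (respectively, $\nu_h<1$). Then there are a polyhedral convex function $g\geq0$, whose domain is a square and which vanishes at $0$, and a nonzero $y\in\dom g$, such that $f_h+g\geq\frac\tau2\|\cdot\|^2$ and
$$\|G(y)\|=\kappa_h\|y\|\qquad\big(\text{respectively, }\ \langle G(y),y\rangle=\nu_h\|y\|^2\big).$$
\end{lemma}
\begin{proof}
We have $R_h>0$, since $R_h=0$ forces $h=L=1$ and $\kappa_h=\nu_h=1$. In the two cases put
$$y=\frac{e_1+\kappa_hc_h/R_h}{1-\kappa_h^2},\qquad\text{respectively}\qquad y=\frac{e_1+c_h/R_h}{2(1-\nu_h)}.$$
By \eqref{roots}, $\langle c_h,y\rangle=1+\sigma_h$ in both cases. Since $c_h/R_h$ is a unit vector, expanding the squares gives $\|y-e_1\|=\kappa_h\|y\|$ in the first case and $\langle y-e_1,y\rangle=\nu_h\|y\|^2$ in the second. It remains to choose $g$ with the stated growth and with $p(y)=e_1$.

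Take $B>\max\{1,\|y\|\}$ and $M\geq\max\{(L+\tau)B,\|y-\nabla f_h(y)\|\}$, and define
$$g(x)=\sigma_h|x_1|+M(|x_1|-1)_++M|x_2|,\qquad\dom g=[-B,B]^2.$$
Then $\partial g(e_1)=[\sigma_h,\sigma_h+M]\times[-M,M]$. This set contains $y-\nabla f_h(y)-e_1$, whose first coordinate is $\sigma_h$. Hence $p(y)=e_1$. On the square we have $f_h(x)\geq\frac h2x_1^2-LB|x_2|$ and, because $M\geq\sigma_hB$, also $g(x)\geq\sigma_hx_1^2+M|x_2|$. Therefore $f_h(x)+g(x)\geq\frac\tau2x_1^2+\tau B|x_2|\geq\frac\tau2\|x\|^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDP} S. Bartz, M. N. Dao, and H. M. Phan. Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185.
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165, 2017.
\bibitem{CK} D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality. arXiv:2612.26582.
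\bibitem{DL} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43, 2018. arXiv:1602.06661.
\bibitem{DMN} D. Drusvyatskiy, B. S. Mordukhovich, and T. T. A. Nghia. Second-order growth, tilt stability, and metric regularity of the subdifferential. arXiv:1304.7385.
\bibitem{GM} P. Giselsson and W. M. Moursi. On compositions of special cases of Lipschitz continuous operators. arXiv:1912.13165.
\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636.
\bibitem{LDZ} F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.
\bibitem{LT} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.
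\bibitem{NNG} I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.} 175, 2019. arXiv:1504.06298.
\bibitem{N} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PB} P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. \emph{IEEE Conference on Decision and Control}, 2013.
\bibitem{RB} Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
\bibitem{S} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{THG1} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
\bibitem{THG2} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. \emph{J. Optim. Theory Appl.} 178, 2018.
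\bibitem{TAP} A. Themelis, M. Ahookhosh, and P. Patrinos. On the acceleration of forward-backward splitting via an inexact Newton method. arXiv:1811.02935.
\bibitem{Z} H. Zhang. The restricted strong convexity revisited: analysis of equivalence to error bound and quadratic growth. \emph{Optim. Lett.} 11, 2017. arXiv:1511.01635.
\bibitem{Z2} H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. \emph{Math. Program.} 180, 2020. arXiv:1606.00269.
\bibitem{ZY} H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645.
\end{thebibliography}

\end{document}
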